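# Collaborative Scoring under Targeted Manipulation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In collaborative scoring, $n$ players predict their binary opinions of $n$ objects while probing only $q$ objects each. Known protocols bound how many predictions are wrong. We ask whether a protocol can also control *which* predictions are wrong.

We give a protocol that tolerates any number of dishonest players, fixed in advance. Consider any $n/B$ honest players whose opinions differ pairwise on at most $D$ objects, and assume $q\ge CB\log^6 n$ for a suitable constant $C$. On every subset of the objects simultaneously, their average error is at most $1+\varepsilon$ times that of their own majority vote, plus $\tilde O(BD/q)$. There are only $\tilde O(\min\{n,BD\}/q)$ objects on which they all agree and yet a quarter of them are wrong.

For $B\ge4$, the second bound is optimal up to polylogarithmic factors, and so is the first when $q\le n/B$. The protocol uses polynomially many rounds and exponential local computation. Under the bipartite planted clique conjecture, no polynomial-time protocol achieves the second bound for all $B$ and $q$.

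## 1. INTRODUCTION

Picture a program committee whose members each read a few submissions and rely on a protocol to predict their opinions of the rest. Suppose that the members fall into groups of size $n/B$, and that within a group opinions differ on at most $D$ papers. Gilbert, Guerraoui, Malakouti Rad and Zadimoghaddam [1] give a protocol in which each member reads $B\log^{O(1)}n$ papers and receives $O(D)$ wrong predictions, even if $n/(3B)$ members are dishonest.

**Targeted manipulation.** One threat that motivates [1] is a reviewer who wants to promote a colleague's paper. Such a reviewer cares little about the number of wrong predictions, and a great deal about where they fall. A bound of $O(D)$ allows every member of a group to be wrong about the same $D$ papers. These may even be papers that the whole group would have rejected.

Some errors are unavoidable on the objects where a group is divided. Can the errors be confined to those objects? More generally, can one protocol be accurate on every subset of the objects, without being told which subset the adversary cares about?

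**Our results.** Fix $\varepsilon\in(0,1]$. Our protocol takes the budget $q$ as input and needs no shared randomness. With high probability, the following hold for every set $P$ of $n/B$ honest players with $q\ge CB\log^6n$, where $D$ is the diameter of $P$ (Theorem 12).

- *Every subset.* On every set of objects, the average error in $P$ is at most $1+\varepsilon$ times the error of $P$'s true majority vote, plus $\tilde O(BD/q)$.
- *Unanimous objects.* There are $\tilde O(\min\{n,BD\}/q)$ objects on which $P$ is unanimous and at least a quarter of $P$ is wrong.
- *Every member.* Each member of $P$ makes $O(D)$ errors in total. This is the guarantee sought in [1], now with any number of dishonest players.

For $B\ge 4$, Claim 2 matches the second bound up to polylogarithmic factors. Claims 2 and 3 together match the first when $q\le n/B$.

Protection against targeting therefore costs more than ordinary accuracy. Suppose $1\le D\le n/B$. A budget of $\tilde O(B)$ gives $O(D)$ errors, but no protocol with that budget can keep a group from being misled on $\tilde\Omega(D)$ unanimous objects. To protect every unanimous object, a budget of $\tilde\Theta(BD)$ is necessary and sufficient.

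These results concern probes only. The players take turns in one step of the protocol, and local computation is exponential. Claim 13 shows that, for large $B$, polynomial time would refute the bipartite planted clique conjecture.

**Roadmap.** Section 2 gives the model. Section 3 defines the problem and proves the lower bounds. Section 4 discusses related work, and Section 5 presents two building blocks. Section 6 gives the protocol and its analysis. Section 7 treats computation, and Section 8 concludes.

## 2. BASIC MODEL

We use the model of [1]. There are $n$ players and $n$ objects, with $n$ sufficiently large. Player $p$ has a preference vector $v(p)\in\{0,1\}^n$ and learns $v(p)_j$ only by *probing* object $j$. Players communicate in synchronous rounds through a public bulletin board and have private coins. In the end, $p$ outputs a prediction $w(p)\in\{0,1\}^n$. A protocol has *budget* $q$ if no honest player makes more than $q$ probes.

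The preferences and the set of dishonest players are fixed before the execution. Dishonest players may be arbitrarily numerous. They collude, know all preferences, and see every post before making their own. They cannot alter honest posts or foresee honest coins.

We write $|x-y|$ for Hamming distance and $D(P)=\max_{p,p'\in P}|v(p)-v(p')|$. "With high probability" means with probability at least $1-1/n$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $n$.

## 3. SCORING ON SUBSETS

**Definition 1.** *For a set $P$ of players and a set $T$ of objects, let*
$$\mathrm{err}(P,T)=\frac1{|P|}\sum_{p\in P}\sum_{j\in T}|w(p)_j-v(p)_j|,\qquad 
\mathrm{dis}(P,T)=\min_{c\in\{0,1\}^T}\frac1{|P|}\sum_{p\in P}\sum_{j\in T}|c_j-v(p)_j|.$$
*The set $P$ is* misled *on $j$ if $v(p)_j$ is the same for all $p\in P$ and at least a quarter of the members predict the opposite value.*

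Thus $\mathrm{dis}(P,T)$ is the error that $P$ would incur on $T$ by probing everything and adopting the majority opinion. It is zero when $P$ is unanimous on $T$, and it never exceeds $D(P)$.

Averaging over $P$ is necessary. Let group $G_0$ like nothing, and let group $G_1$ like exactly a set $S$ of $D$ objects. Let $p$ have random opinions on $S$ and like nothing else. In expectation $p$ errs on at least $(D-q)/2$ objects of $S$. Each of them is unanimous for $G_0\cup\{p\}$ or for $G_1\cup\{p\}$.

We now prove two lower bounds, assuming that $k=n/B$ is an integer. In both, every player follows the protocol. Dishonest players can imitate honest ones with invented preferences, so Claim 2 also applies when $P$ is the set of all honest players.

**Claim 2.** *There is a constant $C_0$ with the following property. Let $B\ge4$, $q\ge C_0B\log n$ and $m=\lfloor\min\{n,BD\}/(80q)\rfloor\ge1$. For every protocol with budget $q$, there are preferences, a set $P$ of $k$ players with $D(P)\le D$, and a set $T$ of $m$ objects on which $P$ is unanimous, such that $\mathbb E\,\mathrm{err}(P,T)\ge 2m/5$. Moreover, $P$ is misled on at least $m/5$ objects in expectation.*

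*Proof.* Form $10q$ disjoint blocks of $m$ objects each. For each player $p$ and block $i$, draw an independent bit $b_{pi}$ that equals 1 with probability $\alpha_1=2/B$. Put $\alpha_0=1-\alpha_1\ge\alpha_1$. Player $p$ has opinion $b_{pi}$ of every object in block $i$ and dislikes all objects outside the blocks.

Let $A_{pi}$ be the event that $p$ never probes block $i$. Flipping $b_{pi}$ does not change the execution before $p$ first probes that block. Hence, for each $j$ in block $i$,
$$\sum_{b\in\{0,1\}}\Pr[w(p)_j\ne b\mid b_{pi}=b]\ \ge\ \Pr[A_{pi}].$$
The right side averages at least $0.9$ over $i$. So there are a block $T$, with index $i$, and a bit $b$ with the following property. If $P_b=\{p:b_{pi}=b\}$, then the expected number of wrong predictions in $P_b\times T$ is at least $0.45\,\alpha_bnm$.

We have $q/B\ge C_0\log n$ and $n\ge80q$. By Chernoff bounds, the following hold except with probability $n^{-2}$:

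- $k\le|P_b|\le1.1\,\alpha_bn$;
- every player likes at most $2\alpha_1\cdot10q\cdot m\le D/2$ objects.

Conditioned on this event, the expected fraction of wrong predictions in $P_b\times T$ is at least $0.45/1.1-o(1)\ge 2/5$. By averaging, the same holds for some fixed preferences in this event and some fixed $P\subseteq P_b$ of size $k$. This set has diameter at most $D$.

Finally, if $P$ is misled on a fraction $g$ of $T$, then the fraction of wrong predictions in $P\times T$ is at most $1/4+3g/4$. Thus $\mathbb E g\ge1/5$. $\square$

When $BD>n$, the average error obeys a stronger lower bound.

**Claim 3.** *Let $q\ge B\ge2$, $c\ge1$ and $6\max\{q,k\}\le D\le n$. Suppose that a protocol with budget $q$ guarantees*
$$\mathbb E\,\mathrm{err}(P,T)\le c\cdot\mathrm{dis}(P,T)+A$$
*for all preferences, all $P$ of size $k$ with $D(P)\le D$, and all $T$. Then $A=\Omega(BD/(cq))$.*

*Proof.* Let $d=\lfloor D/2\rfloor$ and $\rho=1/(32c)$. We may assume $A\le d/32$, since $q\ge B$.

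Form $R=\lfloor n/d\rfloor\le B/2$ disjoint regions of $d$ objects and $R$ disjoint groups $G_1,\dots,G_R$ of $k$ players. The other players, at least $k$ in number, like nothing. Members of $G_i$ like nothing outside region $i$.

Inside each group, form $K=\lfloor k/s\rfloor$ teams of size $s=\lfloor d/(2q)\rfloor$. Here $s\ge1$ and $Rs\le n/(2q)\le k/2$. The members of a team share one preference vector, which dislikes each object of their region independently with probability $\rho$. Members of $G_i$ that are in no team like all of region $i$.

Consider the $M=RKsd\ge Rkd/2$ pairs $(p,j)$ in which $p$ is a team member and $j$ is in its region. Call a pair *blind* if nobody in $p$'s team probes $j$. A team makes at most $d/2$ probes, so at least $M/2$ pairs are blind. Given the execution, each blind pair has $v(p)_j=0$ with probability $\rho$.

Let $X_b$ count the blind pairs with $w(p)_j=b$. Apply the guarantee to $G_i$ and region $i$, and sum over $i$:
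$$(1-\rho)\,\mathbb EX_0\le Rk(c\rho d+A)\le M/8 .$$
Therefore $\mathbb EX_0\le M/4$ and $\mathbb EX_1\ge M/4$. So in expectation at least $\rho M/4$ pairs have $w(p)_j=1$ and $v(p)_j=0$. For some index $u\le K$, the $u$-th teams of the $R$ groups account for at least $\rho Rsd/4$ of these.

Let $P$ consist of these teams together with $k-Rs$ players who like nothing. Let $T$ consist of the objects that each chosen team dislikes within its own region. Then $D(P)\le2d\le D$, and $P$ is unanimous on $T$. Hence $A\ge\rho Rsd/(4k)=\Omega(BD/(cq))$. $\square$

If $q\le n/B$, then either Claim 3 applies or $BD<6n$. In the latter case Claim 2 gives the same bound, up to rounding.

The factor in front of $\mathrm{dis}$ cannot be a constant below 1. To see this, take independent uniform preferences and $q=\sqrt n$. Then $\mathrm{dis}\le n/2$, while every player makes at least $(n-q)/2$ errors in expectation.

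## 4. RELATED WORK

The model is due to Awerbuch et al. [3] and Alon et al. [2]. Later work improved the probe complexity [4] and allowed non-binary grades [5]. These papers, like [1], bound each player's total error. We know of no earlier protocol in this model with a guarantee for every subset of the objects.

Lemma 13 of [1] is closest in spirit. With at most $n/(3B)$ dishonest players, it shows that an object is safe if the honest members of a cluster built by the protocol favor one side by more than five to one. A group that is a minority within its cluster gets no such protection.

In other models, Steinhardt, Valiant and Charikar [7] identify good items when most raters may be adversarial. Yan and Van Roy [6] bound the average distortion that manipulators can cause. They point out that their bounds do not cover individual products.

Our prediction step uses *specialists*, which are experts that may abstain [9]. Christiano [8] handles dishonest users with a specialist for every set of users, and we use the weight-preserving update found there. Specialists also underlie multi-group learning [10, 11]. Importance weighting of sampled labels is standard [12, 13].

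With uniformly random probes, these techniques give an additive term of $\tilde O(Bn/q)$, and also the $n/q$ half of our bound on misled objects. The additive term can be far larger than $D$, in which case it says less than the guarantee of [1]. The work in Section 6 lies in replacing $n$ by $D$ for all groups at once. Raising the probing rate on disputed bits, as our Step 2 does, has a precedent in Byzantine data retrieval [17], where all honest parties want the same vector.

## 5. BACKGROUND

Let $\ell=\lceil\log_2n\rceil$ and $L=3\ell$. We use two known tools and include their short proofs.

### 5.1 Choosing a Candidate

The procedure Select combines the comparisons of [2] with farthest-pair elimination [16]. While two distinct candidates remain, player $p$ takes the two that are farthest apart. It probes $\Theta(\log n)$ random objects on which they differ and discards the one that is right less often.

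**Lemma 4.** *Given $m\le n$ distinct candidates, Select uses $O(m\ell)$ probes. Except with probability $n^{-4}$, its output is at most 4 times as far from $v(p)$ as the best candidate.*

*Proof.* Let the best candidate $y^*$ be at distance $e$ from $v(p)$. If a rival is more than $3e$ from $y^*$, then $y^*$ is right on more than two thirds of their differences. By a Chernoff bound, $y^*$ wins all such comparisons. So $y^*$ is discarded only when all remaining candidates are within $3e$ of it. $\square$

### 5.2 Least-Element Lists

Suppose that each player $p$ has posted a vector $y(p)$, and fix an order of the players. The *least-element list* $Z_p$ [14] consists of the posts that are strictly closer to $y(p)$ than every earlier post. Note that $y(p)\in Z_p$.

**Lemma 5.** *For any posts, some order has $|Z_p|\le L$ for all $p$.*

*Proof.* Rank the posts by distance from $y(p)$, breaking ties arbitrarily. Every element of $Z_p$ is a record of this ranking. In a random order, position $i$ is a record independently with probability $1/i$. Hence $\mathbb E\,2^{|Z_p|}\le n+1$, and $\Pr[|Z_p|>L]<1/n$. Take a union bound over $p$. $\square$

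## 6. THE PROTOCOL

### 6.1 Preliminaries

Assume $q<n$, since otherwise everyone probes everything. Set
$$\delta=\varepsilon/100,\qquad t=q/(C_3\ell^3),\qquad k_0=C_2\,n\ell^3/t .$$
The constants $C_2$ and $C_3$ are fixed below. These and all hidden constants depend only on $\varepsilon$.

A *group* is a set of at least $k_0$ honest players. We may assume $k_0\le n$, so that $t\ge C_2\ell^3$. For a group $P$ we write $k=|P|$, $B=n/k$ and $D=D(P)$.

A *step size* is a number in $\{1,\frac12,\dots,2^{-\ell}\}$. For $a\in[1/n,\infty]$, let $\langle a\rangle$ be the largest step size not exceeding $a$. Then $\langle a\rangle=1$ if $a\ge1$, and $\langle a\rangle>a/2$ otherwise.

A missing or malformed post is read as the zero vector, as no votes, or as no probe, according to context. Every lemma below allows arbitrary dishonest behavior. The lemmas concern a single phase, and each holds for all players and groups at once, except with probability $O(n^{-3})$.

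### 6.2 Overview

Each player keeps an estimate $y(p)$, initially the zero vector. The protocol runs $\ell+1$ phases of the following form.

1. Post $y(p)$ and compute a short list $Z_p$ of *bases*.
2. Compute a public probing rate $\lambda_j$ for each object $j$.
3. Compute a prediction $w(p)$ by consulting specialists.
4. Post $w(p)$, and let $y(p)$ be the result of Select on a sample of these posts.

The output is $w(p)$ from the last phase.

Step 1 ensures that the members of every group share a nearby base $z$, although they do not know which base it is. A prediction can then depart from the group's majority in two ways.

First, the majority may differ from $z$. This happens on few objects, and Step 2 raises the probing rate there. Second, the prediction may differ from $z$. This happens rarely for each player, so in Step 3 the player can afford to check such departures often.

Step 4 turns the resulting average guarantee into a guarantee for every member, which gives better bases in the next phase.

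### 6.3 Step 1: Finding a Common Base

All players compute the lists $Z_p$, using the lexicographically first order that satisfies Lemma 5. The next argument is a deterministic form of the padding property used in tree embeddings [15].

**Lemma 6.** *Suppose $|y(p)-v(p)|\le E$ for every $p$ in a group $P$. Then some $z\in\bigcap_{p\in P}Z_p$ satisfies $|v(p)-z|=O(\ell(D+E))$ for all $p\in P$.*

*Proof.* The posts of $P$ are pairwise within distance $r=D+2E$. Fix $p_0\in P$. Let $z_1,\dots,z_m$ be its bases in order, at distances $d_1>\dots>d_m=0$ from $y(p_0)$. Put $d_0=\infty$.

Let $i$ be the largest index with $d_{i-1}-d_i>2r$. Then $d_i\le2rL$. Every post before $z_i$ is at distance more than $d_i+2r$ from $y(p_0)$. So, for each $p\in P$, every such post is at distance more than $d_i+r$ from $y(p)$, while $|z_i-y(p)|\le d_i+r$. Therefore $z_i\in Z_p$ and $|v(p)-z_i|\le(2L+1)r+E$. $\square$

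### 6.4 Step 2: Setting the Probing Rates

Start with $\lambda_j=t/n$ for all $j$, and repeat the following $\ell+1$ times.

1. Each player $p$ probes each object $j$ independently with probability $\lambda_j$.
2. For each $z\in Z_p$, let $S$ be the set of objects just probed on which $v(p)$ differs from $z$. If $S\neq\emptyset$, then $p$ divides one vote among the objects $j\in S$ in proportion to $1/\lambda_j$.
3. Players post their votes, which must be nonnegative and total at most $L$ per player. If $j$ receives $V_j$ votes, set $\lambda_j=\min\{1,(t/n)(1+V_j)\}$.

At all times $\lambda_j\ge t/n$ and $\sum_j\lambda_j\le(L+1)t$.

**Lemma 7.** *There is an absolute constant $c_0$ with the following property, provided $C_2\ge c_0$. Let $P$ be a group and $\Delta\in\{1,\dots,n\}$. Suppose $z\in Z_p$ and $|v(p)-z|\le\Delta$ for all $p\in P$. If at least half of $P$ disagree with $z$ on $j$, then at the end of Step 2,*
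$$\lambda_j\ge\min\Big\{1,\ \frac tn\max\Big\{1,\frac{k}{c_0\Delta\ell}\Big\}\Big\}.$$

*Proof.* We may assume $k>c_0\Delta\ell$. Let $H$ be the set of all honest $p$ with $z\in Z_p$, $|v(p)-z|\le\Delta$ and $v(p)_j\ne z_j$. Then $h=|H|\ge k/2$. The set $H$ depends only on $(z,\Delta,j)$, and there are at most $n^3$ such triples.

Fix a repetition and condition on the past. If $p\in H$ probes $j$, its vote for $j$ through $z$ is $\lambda_j^{-1}/(\lambda_j^{-1}+Y)$. Here $Y$ is the sum of $1/\lambda_i$ over the other probed objects $i$ on which $v(p)$ differs from $z$. It is independent of the probe of $j$, and $\mathbb EY\le\Delta$. By convexity, the expected vote is at least
$$\frac1{\lambda_j^{-1}+\Delta}\ \ge\ \frac u2,\qquad\text{where } u=\min\{\lambda_j,1/\Delta\}.$$

These votes are independent and lie in $[0,1]$. Also $hu\ge c_0\ell/2$, because $ht/n\ge C_2\ell^3/2$ and $h/\Delta\ge c_0\ell/2$. For large $c_0$, a Chernoff bound gives $V_j\ge hu/4$ except with probability $n^{-8}$. Dishonest votes can only increase $V_j$. Take a union bound over the repetitions and the triples with $h\ge\frac12\max\{k_0,c_0\Delta\ell\}$.

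The new rate is thus at least $\min\{1,\,u\cdot th/(4n)\}$, and $th/(4n)\ge2$. So $u$ at least doubles until it reaches $1/\Delta$, and then stays there. Since initially $u\ge1/n$, this takes at most $\ell$ repetitions. The last repetition gives $\lambda_j\ge\min\{1,tk/(8n\Delta)\}$. $\square$

### 6.5 Step 3: Making the Predictions

The entries $(p,j)$ are visited one at a time, player by player and in increasing order of $j$. Each entry receives a public forecast $x_{pj}\in[0,1]$.

For each player $p$, base $z\in Z_p$ and step size $\eta$, there is a *guard* $(p,z,\eta)$. It is *active* at $(p,j)$ if
$$\sum_{i<j}|x_{pi}-z_i|\le4t/\eta .$$

A specialist $s$ has a step size $\eta_s$. On the entries where it is *awake*, it advises a bit $c_s$. There are three kinds. Below, $P$ and $T$ range over all nonempty sets of players and objects, $z$ over all posts, and $\eta$ over all step sizes.

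- A *row specialist* $(p,z,\eta)$, with $z\in Z_p$, is awake at $(p,j)$ if the guard $(p,z,\eta)$ is active. It advises $z_j$.
- A *base specialist* $(P,T,z,\eta)$ is awake at $(p,j)\in P\times T$ if $z\in Z_p$ and the guard $(p,z,\eta)$ is active. It advises $z_j$.
- A *column specialist* $(P,T,c,\eta)$, with $c\in\{0,1\}^T$, is awake at $(p,j)\in P\times T$ if $\lambda_j\ge\eta$. It advises $c_j$.

A row specialist has *size* 1, and the others have size $|P|+|T|$. There are at most $n^{4m}$ specialists of size $m$. Each starts with weight $W_s=n^{-5m}$, so the total weight is at most 1. Some column specialist is awake at every entry.

At entry $(p,j)$ the following happens, with sums ranging over the awake specialists.

1. The forecast is $x=x_{pj}=\sum_sW_s\eta_sc_s\big/\sum_sW_s\eta_s$.
2. Let $\gamma$ be the maximum of $\lambda_j$ and the numbers $\eta|x-z_j|$ over all active guards $(p,z,\eta)$. Let $\pi=\min\{1,\gamma/\delta\}$.
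3. Player $p$ probes $j$ with probability $\pi$ and, if it does, posts the result.
4. If a result $b$ is posted, each awake weight $W_s$ is multiplied by
$$1+\frac{\delta\eta_s}{\pi}\big(|x-b|-|c_s-b|\big).$$

By construction, every awake specialist satisfies
$$\pi\ \ge\ \min\{1,\eta_s|x-c_s|/\delta\}\ \ge\ \eta_s|x-c_s|.\tag{1}$$

After all entries have been visited, $p$ forms $w(p)$. It uses the true value on every entry that it probed in this step. Elsewhere it predicts 0 if $x_{pj}\le\delta$, and 1 if $x_{pj}\ge1-\delta$. In the remaining cases it predicts 1 with probability $x_{pj}$, independently.

Let $\mathrm{loss}(s)$ be the number of entries on which $s$ is awake and its advice is wrong.

**Lemma 8.** *Let $s$ be a specialist of size $m$ whose players are all honest. Over the entries where $s$ is awake:*

1. *$\sum|x_{pj}-v(p)_j|\le(1+5\delta)\,\mathrm{loss}(s)+O(m\ell/\eta_s)$.*
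2. *The number of wrong predictions is at most $(1+\varepsilon)\,\mathrm{loss}(s)+O(m\ell/\eta_s)$.*
3. *If $\eta_s=1$, the number of wrong predictions is at most $\mathrm{loss}(s)$.*

*Proof.* For either bit $b$, the function $|\cdot-b|$ is affine on $[0,1]$ with slope $\pm1$. By (1), every multiplier therefore lies in $[1-\delta,1+\delta]$. By the choice of $x$, every update preserves the total weight. Both facts hold whether or not the posted result is true. Hence $0<W_s\le1$ throughout.

At an entry where $s$ is awake, write $v=v(p)_j$ and $r=|x-v|-|c_s-v|$. Then $|r|=|x-c_s|$. The weight $W_s$ is multiplied by $1+Y$, where $Y=\delta\eta_sr/\pi$ with probability $\pi$ and $Y=0$ otherwise. Given the past, $\mathbb EY=\delta\eta_sr$, and (1) gives $\mathbb EY^2\le\delta^2\eta_s|r|$. Since $1/(1+Y)\le1-Y+2Y^2$,
$$\mathbb E\frac1{1+Y}\le\exp\big(-\delta\eta_s(r-2\delta|r|)\big).$$
It follows that
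$$\frac{n^{-5m}}{W_s}\exp\Big(\delta\eta_s\sum(r-2\delta|r|)\Big)$$
is a nonnegative supermartingale that starts at 1. Its final value exceeds $n^{5m+3}$ with probability at most $n^{-5m-3}$. These probabilities sum to at most $n^{-3}$ over all specialists. Outside this event, $W_s\le1$ gives
$$\sum(r-2\delta|r|)\le\frac{(10m+3)\ln n}{\delta\eta_s}.$$
Substituting $|r|\le|x-v|+|c_s-v|$ and using $(1+2\delta)/(1-2\delta)\le1+5\delta$ proves part 1.

For part 2, condition on everything before the rounding. The predictions are independent, and each is wrong with probability at most $|x-v|/(1-\delta)$. A sum of independent indicators with mean $\mu$ exceeds $(1+\delta)\mu+2a/\delta$ with probability at most $e^{-a}$. Take $a=(5m+3)\ln n$ and the same union bound. Part 2 follows from part 1, because $(1+5\delta)(1+\delta)/(1-\delta)\le1+\varepsilon$.

For part 3, consider an awake entry that was not probed. Then $\pi<1$, so $|x-c_s|<\delta$ by (1), and the prediction equals $c_s$. $\square$

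The guards limit the number of probes. The next lemma shows that the guards we need never become inactive.

**Lemma 9.** *Let $p$ be honest, $z\in Z_p$, $|v(p)-z|\le\Delta\le n$ and $\eta=\langle t/\Delta\rangle$. Then the guard $(p,z,\eta)$ is active at every entry of $p$.*

*Proof.* The guard is active on an initial segment of $p$'s entries, and the row specialist $(p,z,\eta)$ is awake exactly there. Note that $\Delta\le t/\eta$ and $t\ge C_2\ell^3$. By Lemma 8(1), over this segment,
$$\sum|x_{pj}-z_j|\le\Delta+\sum|x_{pj}-v(p)_j|\le3\Delta+O(\ell/\eta)\le4t/\eta .$$
If there were a next entry, the guard would be active there too. So the segment contains all of $p$'s entries. $\square$

**Lemma 10.** *There is a constant $C_1$, independent of $C_2$, with the following property. If $|y(p)-v(p)|\le E$ for every $p$ in a group $P$, then for every set $T$ of objects,*
$$\mathrm{err}(P,T)\le(1+\varepsilon)\,\mathrm{dis}(P,T)+C_1\,\frac{B\ell^3(D+E)}{t}.$$

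*Proof.* Take $z$ from Lemma 6 and let $\Delta=\max_{p\in P}|v(p)-z|=O(\ell(D+E))$. Let $c$ be a majority vector of $P$. Split $T$ into $T_1=\{j\in T:c_j=z_j\}$ and $T_2=T\setminus T_1$. An empty part contributes nothing.

*Objects in $T_1$.* By Lemma 9, the base specialist $(P,T_1,z,\langle t/\Delta\rangle)$ is awake on all of $P\times T_1$. Its loss is $k\cdot\mathrm{dis}(P,T_1)$ and its size is at most $2n$. Its step size is either 1 or greater than $t/(2\Delta)$. In both cases, Lemma 8 bounds the number of wrong predictions in $P\times T_1$ by
$$(1+\varepsilon)\,k\cdot\mathrm{dis}(P,T_1)+O(n\ell\Delta/t).$$

*Objects in $T_2$.* At least half of $P$ disagree with $z$ on each object of $T_2$. Hence $|T_2|\le2\Delta$, and Lemma 7 applies to every $j\in T_2$. Let $\lambda^*$ be the lower bound in that lemma and let $\eta=\langle\lambda^*\rangle$. The column specialist $(P,T_2,c,\eta)$ is awake on all of $P\times T_2$, and its size is at most $k+2\Delta$. Either $\eta=1$, or
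$$\frac{k+2\Delta}{\eta}\le\frac{2n}t\,(k+2\Delta)\min\Big\{1,\frac{c_0\Delta\ell}{k}\Big\}=O(n\ell\Delta/t).$$
In both cases, Lemma 8 bounds the number of wrong predictions in $P\times T_2$ by
$$(1+\varepsilon)\,k\cdot\mathrm{dis}(P,T_2)+O(n\ell^2\Delta/t).$$

Add the two bounds and divide by $k$. $\square$

We now fix $C_2=\max\{c_0,100C_1\}$. For every group, the last term in Lemma 10 is then at most $(D+E)/100$.

### 6.6 Step 4: Improving the Estimates

After all the vectors $w(p)$ are posted, each player samples $\Theta(n\ell/k_0)$ of them uniformly at random. It runs Select on the sample and takes the result as its new estimate.

**Lemma 11.** *If all members of a group $P$ begin a phase with estimates of error at most $E$, they end it with estimates of error at most $24D+E/10$.*

*Proof.* Except with probability $n^{-4}$, the sample of an honest player $p$ contains one of the $\lceil k_0/2\rceil$ posts nearest to $v(p)$. This event does not depend on $P$.

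Apply Lemma 10 with $T$ equal to the set of all objects. The average error in $P$ is at most $2D+(D+E)/100$. At least half of $P$ have error at most twice this amount. Their posts lie within $6D+E/50$ of $v(p)$ for every $p\in P$. So the sample of $p$ contains a post this close, and Lemma 4 completes the proof. $\square$

### 6.7 Concluding Claims

**Theorem 12.** *For every $\varepsilon\in(0,1]$ there is a constant $C$ such that, for every $q$, the protocol has budget $q$ and satisfies the following with high probability, for any number of dishonest players fixed in advance. Let $P$ be any set of honest players, put $B=n/|P|$ and $D=D(P)$, and suppose $q\ge CB\log^6n$. Then:*

1. *For every set $T$ of objects,*
$$\mathrm{err}(P,T)\le(1+\varepsilon)\,\mathrm{dis}(P,T)+\frac{CBD\log^6n}{q}.$$
2. *The number of objects on which $P$ is misled is at most $C\min\{n,BD\}\log^6n/q$.*
3. *Every $p\in P$ satisfies $|w(p)-v(p)|\le81D$.*

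*Proof.* We first count probes in one phase. In Step 2, a player's probing probabilities sum to at most $(\ell+1)(L+1)t$.

In Step 3, each guard $(p,z,\eta)$ contributes at most $\eta(4t/\eta+1)/\delta$ to this sum. A player has at most $L(\ell+1)$ guards, and the rates $\lambda_j$ contribute at most $(L+1)t/\delta$. Step 4 uses $O(n\ell^2/k_0)=O(t)$ probes.

These bounds hold whatever the dishonest players do. Over all phases, the probing probabilities sum to $O(t\ell^3)$. Choose $C_3$ so that, by the martingale Chernoff bound, a player needs more than $q$ probes with probability at most $n^{-3}$. A player that reaches $q$ probes stops probing. With high probability no honest player is stopped and all the lemmas hold in all phases.

For large $C$, the hypothesis on $q$ makes $P$ a group. Initially the estimates have error at most $n$. By Lemma 11, after $\ell$ phases their error in $P$ is at most $27D+n/10^\ell$. Errors are integers, so the last phase begins with $E\le27D$. Lemma 10 now gives part 1.

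For part 2, let $T$ be the set of objects on which $P$ is misled. Then $\mathrm{dis}(P,T)=0$ and $\mathrm{err}(P,T)\ge|T|/4$. So part 1 gives $|T|=O(BD\ell^6/q)$.

For the other bound, assume $T\ne\emptyset$ and take $T'\subseteq T$ of size $\min\{|T|,k\}$. Let $c$ be the unanimous opinion of $P$ on $T'$. The column specialist $(P,T',c,\langle t/n\rangle)$ is awake on all of $P\times T'$, has loss zero, and has size at most $2k$. Lemma 8 gives $k|T'|/4=O(k\ell n/t)$. Thus $|T'|=O(n\ell/t)<k_0\le k$. Consequently $T'=T$, and $|T|=O(n\ell^4/q)$.

For part 3, let $e=|y(p)-v(p)|\le27D$ at the start of the last phase. Since $y(p)\in Z_p$, Lemma 9 shows that the row specialist $(p,y(p),\langle t/e\rangle)$ is awake on all of $p$'s entries. By Lemma 8, $p$ makes at most $2e+O(\ell e/t)\le3e$ errors. $\square$

## 7. LOCAL COMPUTATION

The protocol maintains exponentially many weights. We show that, for large $B$, polynomial time is unlikely to suffice for Theorem 12(2).

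The *bipartite planted clique conjecture*, at exponent $0.4$, concerns two distributions on $N\times N$ binary matrices. The first is uniform. The second is uniform except that a random $\kappa\times\kappa$ submatrix, with $\kappa=\lceil N^{0.4}\rceil$, is set to ones. The conjecture says that no randomized polynomial-time algorithm distinguishes them with constant advantage. Our reduction reveals one planted entry, in the spirit of the leakage problems of [18].

**Claim 13.** *Under this conjecture, no polynomial-time protocol satisfies Theorem 12(2) for all $B$ and $q$. This remains true if all players are honest and $\log^6n$ is replaced by any fixed power of $\log n$.*

*Proof.* Suppose there is such a protocol, and let $M$ be an $N\times N$ matrix. Put $n=3N$ and $q=\lceil n^{0.9}\rceil$. Draw uniform preferences $v$ and a uniform entry $(p^*,j^*)$. Let
$$X=\{p\ne p^*:v(p)_{j^*}=v(p^*)_{j^*}\}.$$
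With probability $1-o(1)$ we have $|X|\ge N$. Choose random injections from the rows of $M$ into $X$, and from its columns into the objects other than $j^*$. For an entry of $M$ that is mapped to $(p,j)$, reset $v(p)_j$ to $v(p^*)_j$ if the entry is 1, and to the opposite bit otherwise. Simulate the protocol, and accept if $w(p^*)_{j^*}=v(p^*)_{j^*}$.

If $M$ is uniform, then $v$ is uniform and independent of $(p^*,j^*)$. We accept with probability at most $1/2+q/n+o(1)$.

Suppose instead that $M$ has a planted submatrix. Let $P$ consist of $p^*$ and the images of the planted rows. Let $T$ consist of $j^*$ and the images of the planted columns. Then $P$ is unanimous on $T$.

Compare this with an ideal experiment. There, $P$ and $T$ are uniform sets of size $\kappa+1$, the preferences are uniform subject to $P$ being unanimous on $T$, and $(p^*,j^*)$ is uniform in $P\times T$. Given $|X|$, the two experiments have the same distribution. In the reduction $|X|$ is $\mathrm{Bin}(n-1,\frac12)$, and in the ideal experiment it is $\kappa+\mathrm{Bin}(n-1-\kappa,\frac12)$. These laws have total variation distance $O(\kappa/\sqrt n)=o(1)$.

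In the ideal experiment $B=\Theta(n^{0.6})$, so the guarantee applies. The set $P$ is misled on only $\tilde O(n^{0.1})=o(|T|)$ objects. We therefore accept with probability at least $3/4-o(1)$, which contradicts the conjecture. $\square$

## 8. CONCLUSION

For $B\ge4$ and budgets above $CB\log^6n$, the number of unanimous objects on which a group can be misled is $\min\{n,BD\}/q$, up to polylogarithmic factors and rounding. A single protocol attains this bound for all groups at once. It also nearly matches each group's majority vote on every subset of the objects.

Several questions remain. Claim 13 uses polynomially large $B$, so an efficient protocol may exist when $B$ is small. Step 3 is sequential, and we do not know whether $\tilde O(q)$ rounds suffice. Our bounds on the additive term in Theorem 12(1) do not match when $n/B\ll D\ll q$. Finally, we have not tried to minimize the logarithmic factors.
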